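\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of posterior contraction\\ for tail-adaptive Bayesian shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse normal mean model is considered under the global-local-tail (GLT) prior of Lee, Zhao, Pati and Mallick, who proved that the posterior contracts at the minimax rate. In this paper, we give a short, self-contained proof of their theorem for every shape parameter $\xi>1/2$ and for signals of arbitrary size. Shifting the local scale by one bounds an exponential moment of the posterior, uniformly in the observation. At a zero mean, the expected posterior density is at most a constant times the prior density. Contraction follows from these two inequalities, without distinguishing small observations from large ones. We also recover the accompanying bounds on the mean square error and the posterior spread, in non-asymptotic and slightly sharper forms.
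\end{abstract}

\section{Introduction}

Large-scale experiments, such as gene expression studies, measure thousands of effects of which only a small fraction are real. A basic model for such data is the sparse normal mean model
\begin{equation}\label{eq:model}
\mathbf y=\bm\beta_0+\bm\epsilon,\qquad \bm\epsilon\sim\mathcal N_n(\mathbf 0,\mathbf I_n),
\end{equation}
where $\bm\beta_0\in\mathbb R^n$ has $q$ nonzero entries, called signals. When the sparsity level $q/n$ tends to zero, the minimax risk under squared error loss has order $q\log(n/q)$ \cite{DJHS}.

The Horseshoe \cite{CPS} attains this rate when its global scale is suitably chosen \cite{PKV}, but its tail-heaviness cannot be adjusted. Lee, Zhao, Pati and Mallick \cite{LZPM} introduced the GLT prior, whose generalized Pareto local scales carry a shape parameter $\xi$ as well as a global scale $\tau$. Their main theorem \cite[Theorem 4.7]{LZPM} states that the posterior contracts at the minimax rate when $\tau=(q/n)^\alpha$ and $1/2<\xi<\alpha$. They deduce it from bounds on the mean square error (MSE) of the posterior mean and on the posterior variance \cite[Theorems 4.5 and 4.6]{LZPM}.

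Their proof follows the scheme developed by van der Pas, Kleijn and van der Vaart \cite{PKV} and extended by Ghosh and Chakrabarti \cite{GC}. Posterior moments of a shrinkage coefficient are written as ratios of integrals, and these are estimated by partitioning the range of integration. Four quantities, the MSE and the variance at zero and at nonzero means, are then each bounded on both sides of a threshold for the observation. The scheme remains in use; see \cite{BG} for a recent instance. General sufficient conditions for contraction are given in \cite{PSS}, and are checked there for polynomial tails corresponding to $\xi\le1$. Song \cite{Song} obtains sharper constants by constructing tests, under a condition on $\tau$ that amounts here to $\alpha\ge1+\xi$. Han \cite{Han} derives higher-order expansions for the risk of the posterior mean.

In this paper, we bound the posterior second moment about the truth directly. The proof rests on two observations about a single coordinate.
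\begin{itemize}
\item[(i)] Weighting the posterior by $e^{(\beta-y)^2/4}$ amounts to doubling the noise variance. The extra variance is absorbed by increasing the local scale by one, which changes the local-scale density by a factor at most polynomial in $1/\tau$.
\item[(ii)] When the true mean is zero, the posterior density averaged over the data is at most a constant times the prior density. A truncated posterior moment can therefore be bounded under the prior.
\end{itemize}
The first observation handles the signals. It also controls the error made by truncating in the second. No shrinkage coefficient, threshold for the observation, or case distinction in $\xi$ is needed.

Several ingredients have precedents. The separation of zero from nonzero means and the final use of Markov's inequality are as in \cite{PKV,LZPM}. Posteriors under Gaussian noise are known to be sub-Gaussian \cite{GWSV}, and Jiang and Zhang \cite{JZ} used Jensen's inequality to bound $\E[(\beta-y)^2\mid y]$ in terms of the logarithm of the marginal density. Their bound grows with $|y|$; the shift in (i) is what makes ours uniform. The lower bound on the marginal density behind (ii) is standard; compare Condition 2 of \cite{PSS}. For the MSE we use Tweedie's formula \cite{Efron} and the monotonicity of a likelihood ratio, which is familiar from \cite{JS}.

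Section~\ref{sec:results} defines the prior and states the theorems, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in the Appendix. They do not rely on any of the results cited above.

\section{Properties of the GLT prior}\label{sec:results}

\subsection{The GLT prior}

We work in the setting of \cite[Subsection 4.3]{LZPM}. Fix $\xi>1/2$ and let $0<\tau\le1/2$. Independently for $i=1,\dots,n$, let
\[
\beta_i\mid\lambda_i\sim\mathcal N_1(0,\lambda_i^2),\qquad \lambda_i\sim\mathcal{GPD}(\tau,\xi).
\]
The generalized Pareto distribution $\mathcal{GPD}(\tau,\xi)$ has density and survival function
\begin{equation}\label{eq:gpd}
f(\lambda)=\frac1\tau\Big(1+\frac{\xi\lambda}{\tau}\Big)^{-1-1/\xi},\qquad
\mathbb P(\lambda>t)=\Big(1+\frac{\xi t}{\tau}\Big)^{-1/\xi},\qquad \lambda,t>0.
\end{equation}
We write $\Pi(\cdot\mid\mathbf y)$ for the posterior and $\E_{\bm\beta_0}$ for expectation under \eqref{eq:model}. The GLT estimator $T(\mathbf y)$ is the posterior mean, with coordinates $T(y_i)=\E[\beta_i\mid y_i]$.

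As in \cite{LZPM}, the shape parameter is held constant. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\xi$, and also on $\alpha$ when it is present. In particular, $C$ does not depend on $\tau$, $n$, $q$ or $\bm\beta_0$.

\subsection{Convergence properties of the GLT posterior}

In the following theorems, $\mathbf y$ follows \eqref{eq:model} and $\bm\beta_0$ is any vector with $q$ nonzero entries. We begin with the point estimator.

\begin{theorem}[Mean square error]\label{thm:mse}
For every $0<\tau\le1/2$,
\[
\E_{\bm\beta_0}\|T(\mathbf y)-\bm\beta_0\|_2^2
\lesssim \frac q\xi\log\frac1\tau+(n-q)\,\tau^{1/\xi}.
\]
\end{theorem}

This implies \cite[Theorem 4.5]{LZPM}, whose last term has an additional factor $\sqrt{\log(1/\tau)}$. The next theorem bounds the spread of the posterior, both about its mean and about the truth.

\begin{theorem}[Posterior spread]\label{thm:spread}
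For every $0<\tau\le1/2$,
\begin{align*}
\E_{\bm\beta_0}\sum_{i=1}^n\Var[\beta_i\mid y_i]
&\le \E_{\bm\beta_0}\E\big[\|\bm\beta-\bm\beta_0\|_2^2\mid\mathbf y\big]\\
&\lesssim \frac q\xi\log\frac1\tau+(n-q)\,\tau^{1/\xi}\Big(\log\frac1\tau\Big)^{1-1/(2\xi)}.
\end{align*}
\end{theorem}

This implies \cite[Theorem 4.6]{LZPM}, where the last exponent is $\max\{1/2,\,1-1/(2\xi)\}$. The main theorem follows from Theorem~\ref{thm:spread} alone.

\begin{theorem}[Posterior contraction]\label{thm:contraction}
Let $1/2<\xi\le\alpha$, $q\ge1$ and $\tau=(q/n)^\alpha\le1/2$. Then, uniformly in $M>0$,
\[
\E_{\bm\beta_0}\Pi\big(\|\bm\beta-\bm\beta_0\|_2^2\ge Mq\log(n/q)\mid\mathbf y\big)\lesssim\frac1M.
\]
In particular, if $q=o(n)$ and $M=M_n\to\infty$, the left side tends to zero uniformly in $\bm\beta_0$.
\end{theorem}

When $q=o(n)$, the condition $\tau\le1/2$ holds for all large $n$. Thus Theorem~\ref{thm:contraction} contains \cite[Theorem 4.7]{LZPM}, and it also covers the endpoint $\xi=\alpha$.

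\section{Discussion}\label{sec:discussion}

We derived the convergence properties of the GLT posterior from three elementary facts about the local scale, listed in Subsection~\ref{sub:outline}. The same facts hold for the Horseshoe with $\xi=1$. Indeed, its local-scale densities $f(\lambda)\propto(\tau^2+\lambda^2)^{-1}$ form a scale family and satisfy $f(\lambda)\le(1+1/\tau)^2f(\lambda+1)$ and $\mathbb P(\lambda>t)\le\tau/t$. The proofs therefore apply to that prior unchanged.

The contribution is the argument, and we have not optimized the constants. Longer analyses give finer information \cite{GC,Song,Han}. In particular, \cite{Han} finds the exact asymptotic risk of the posterior mean at zero, which is smaller than our bound by a power of $\log(1/\tau)$. Like the theorems of \cite{LZPM}, ours treat $(\tau,\xi)$ as given, and do not address the posterior under a hyperprior on these parameters.

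\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs of the convergence properties}

\subsection{Outline of the proofs}\label{sub:outline}

The posterior factorizes over coordinates, so we first study a single coordinate. Lemmas~\ref{lem:shift} and~\ref{lem:zero} give Theorems~\ref{thm:spread} and~\ref{thm:contraction}. Lemma~\ref{lem:mean} is needed only for Theorem~\ref{thm:mse}.

Let $\phi_v$ be the $\mathcal N_1(0,v)$ density, and put $\phi=\phi_1$. The prior density of $\beta$ and the marginal density of $y$ are
\[
\pi(\beta)=\int_0^\infty\phi_{\lambda^2}(\beta)f(\lambda)\,d\lambda,\qquad
m(y)=\int_0^\infty\phi_{1+\lambda^2}(y)f(\lambda)\,d\lambda,
\]
and the posterior density is $\pi(\beta\mid y)=\phi(y-\beta)\pi(\beta)/m(y)$. We use $\E$ for prior expectation, $\E[\,\cdot\mid y]$ for posterior expectation, and $\E_\theta$ for expectation over $y\sim\mathcal N_1(\theta,1)$. The quantity to be bounded is
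\[
R(\theta)=\E_\theta\E[(\beta-\theta)^2\mid y].
\]
We need three consequences of \eqref{eq:gpd}.

\begin{itemize}
\item[(i)] Since $f(\lambda)/f(\lambda+1)=\{1+\xi/(\tau+\xi\lambda)\}^{1+1/\xi}$, we have
\begin{equation}\label{eq:ratio}
f(\lambda)\le Kf(\lambda+1),\qquad K=(1+\xi/\tau)^{1+1/\xi}.
\end{equation}
Note that $\log(3K)\lesssim\log(1/\tau)$, because $\tau\le1/2$.

\item[(ii)] Since $\mathbb P(\lambda^2>t)\le(\tau/\xi)^{1/\xi}\,t^{-1/(2\xi)}$ and $\xi>1/2$, we have, uniformly in $u>0$,
\begin{equation}\label{eq:truncated}
\E\min(\lambda^2,u)=\int_0^u\mathbb P(\lambda^2>t)\,dt\lesssim\tau^{1/\xi}u^{1-1/(2\xi)}.
\end{equation}

\item[(iii)] Put $c=\E\big[\{1+(\lambda/\tau)^2\}^{-1/2}\big]>0$. This depends only on $\xi$, because $\lambda/\tau\sim\mathcal{GPD}(1,\xi)$. Since $\lambda\le\lambda/\tau$, the likelihood ratio $L=m/\phi$ satisfies
\begin{equation}\label{eq:L}
L(y)=\E\bigg[\frac1{\sqrt{1+\lambda^2}}\exp\Big\{\frac{\lambda^2y^2}{2(1+\lambda^2)}\Big\}\bigg]\ge c,
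\qquad y\in\mathbb R.
\end{equation}
\end{itemize}

\subsection{Proofs of the lemmas}

\begin{lemma}\label{lem:shift}
For every $\theta\in\mathbb R$,
\[
\E_\theta\E\big[e^{(\beta-\theta)^2/8}\mid y\big]\le3K
\qquad\text{and}\qquad R(\theta)\le8\log(3K).
\]
\end{lemma}

\begin{proof}
If $v\le w$, then $\phi_v\le\sqrt{w/v}\,\phi_w$. Take $v=2+\lambda^2$ and $w=1+(\lambda+1)^2=v+2\lambda$, so that $v\le w\le2v$. Using $e^{x^2/4}\phi(x)=\sqrt2\,\phi_2(x)$, and then this comparison together with \eqref{eq:ratio}, we obtain
\begin{align}
m(y)\,\E\big[e^{(\beta-y)^2/4}\mid y\big]
&=\sqrt2\int_0^\infty\phi_{2+\lambda^2}(y)f(\lambda)\,d\lambda\label{eq:double}\\
&\le2K\int_0^\infty\phi_{1+(\lambda+1)^2}(y)f(\lambda+1)\,d\lambda
\;\le\;2K\,m(y).\nonumber
\end{align}
Since $(\beta-\theta)^2\le2(\beta-y)^2+2(y-\theta)^2$, it follows that
\[
\E_\theta\E\big[e^{(\beta-\theta)^2/8}\mid y\big]\le2K\,\E_\theta e^{(y-\theta)^2/4}=2\sqrt2\,K\le3K.
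\]
Jensen's inequality gives the bound on $R(\theta)$.
\end{proof}

\begin{lemma}\label{lem:zero}
We have $R(0)\lesssim\tau^{1/\xi}\{\log(1/\tau)\}^{1-1/(2\xi)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:L},
\begin{equation}\label{eq:dominate}
\E_0\,\pi(\beta\mid y)=\pi(\beta)\int_{\mathbb R}\frac{\phi(y-\beta)}{L(y)}\,dy\le\frac{\pi(\beta)}c.
\end{equation}
For any $u>0$, the inequality $x\le e^x$ gives $\beta^2\le\min(\beta^2,u)+8e^{(\beta^2-u)/8}$. Apply \eqref{eq:dominate} to the first term and Lemma~\ref{lem:shift} to the second:
\[
R(0)\le c^{-1}\,\E\min(\beta^2,u)+24Ke^{-u/8}
\lesssim\tau^{1/\xi}u^{1-1/(2\xi)}+Ke^{-u/8}.
\]
The last step uses $\E[\min(\beta^2,u)\mid\lambda]\le\min(\lambda^2,u)$ and \eqref{eq:truncated}. Now choose $u=8\log(K\tau^{-1/\xi})$. Then $Ke^{-u/8}=\tau^{1/\xi}$ and $1\le u\lesssim\log(1/\tau)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mean}
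We have $\E_0[T(y)^2]\lesssim\tau^{1/\xi}$.
\end{lemma}

\begin{proof}
Differentiating $L(y)=\int e^{\beta y-\beta^2/2}\pi(\beta)\,d\beta$ gives Tweedie's formula $T=L'/L$. Differentiating \eqref{eq:L} gives
\[
\phi(y)L'(y)=\E\Big[\frac{\lambda^2}{1+\lambda^2}\;y\,\phi_{1+\lambda^2}(y)\Big].
\]
Both differentiations are valid because, for $y$ in a compact set, the derivatives inside the prior expectations are uniformly bounded. For $y\ge0$ and $v>0$, we have $0\le y\phi_v(y)\le\sup_z z\phi(z)\le1$. Hence $0\le\phi L'\le\E\min(\lambda^2,1)$ on $[0,\infty)$. As $L$ is even,
\[
\E_0[T(y)^2]=2\int_0^\infty\phi L'\cdot\frac{L'}{L^2}\,dy
\le2\,\E\min(\lambda^2,1)\int_0^\infty\Big(-\frac1L\Big)'dy
\le\frac{2\,\E\min(\lambda^2,1)}{L(0)}.
\]
The claim follows from \eqref{eq:truncated} and \eqref{eq:L}.
\end{proof}

\subsection{Proofs of the theorems}

\paragraph{Proof-- Theorem~\ref{thm:mse}.}
For each of the $q$ nonzero means $\theta=\beta_{0i}$, Jensen's inequality and Lemma~\ref{lem:shift} give
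\[
\E_\theta[(T(y)-\theta)^2]\le R(\theta)\lesssim\frac1\xi\log\frac1\tau.
\]
Each of the $n-q$ zero means is covered by Lemma~\ref{lem:mean}. Adding these bounds proves the theorem. \qed

\paragraph{Proof-- Theorem~\ref{thm:spread}.}
A variance is at most the second moment about any point, which is the first inequality. The middle expression equals $\sum_iR(\beta_{0i})$. Apply Lemma~\ref{lem:shift} to the $q$ nonzero means and Lemma~\ref{lem:zero} to the $n-q$ zero means. \qed

\paragraph{Proof-- Theorem~\ref{thm:contraction}.}
Here $\tau^{1/\xi}=(q/n)^{\alpha/\xi}\le q/n$ and $\log2\le\log(1/\tau)=\alpha\log(n/q)$. Theorem~\ref{thm:spread} therefore gives
\[
\E_{\bm\beta_0}\E\big[\|\bm\beta-\bm\beta_0\|_2^2\mid\mathbf y\big]\lesssim q\log(n/q),
\]
and Markov's inequality completes the proof. \qed

\subsection{A remark on the factor $1/\xi$}

This remark is not needed for the theorems. Since constants may depend on $\xi$, both here and in \cite{LZPM}, the factor $1/\xi$ in the signal term could be absorbed into them. A small change to Lemma~\ref{lem:shift} shows that it can also be kept with an absolute leading constant.

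Split the integral in \eqref{eq:double} at $\lambda=1$. For $\lambda\ge1$ we have $f(\lambda)\le8f(\lambda+1)$, so the shift bounds this part by $16\,m(y)$. For $\lambda<1$ and $2\le t\le3$ we have
\[
f(3)\,\phi_{2+\lambda^2}(y)\le\sqrt5\,f(t)\,\phi_{1+t^2}(y).
\]
Integrating over $t\in[2,3]$ gives $\phi_{2+\lambda^2}(y)\le\sqrt5\,m(y)/f(3)$, so this part is at most $\sqrt{10}\,m(y)/f(3)$. Lemma~\ref{lem:shift} thus holds with $K$ replaced by $8+2/f(3)\lesssim\tau^{-1/\xi}$, and
\[
\sup_{\theta\in\mathbb R}R(\theta)\le\frac8\xi\log\frac1\tau+C_\xi
\]
for a constant $C_\xi$ depending only on $\xi$.

\end{document}
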